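# THE OBSERVATION TIME NEEDED TO ESTIMATE A POISSON MIXING DENSITY UNDER MOMENT AND TAIL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the density of a random intensity can be recovered from $n$ mixed Poisson processes observed up to time $T$. Suppose that the density has Nikol'skii regularity $\beta>0$ and a bounded moment of order $q>0$, the two radii being large enough. We prove that, for all $n\ge2$ and $T\ge1$, the minimax $\mathbb L^2$-risk has order
$$n^{-2\beta/(2\beta+1)}+(T\log n)^{-4q\beta/(2\beta+4q+1)}.$$
The rate of direct observation is therefore attainable if and only if $T\log n\gtrsim n^{2/(2\beta+1)+1/(2q)}$. Under a second moment bound, the time required by Comte and Genon-Catalot can be divided by a factor of order $n^{1/4}\log n$, and by no more. For $T\ge\log(en)$, we also find the order of the minimax risk under an arbitrary bound on the tail. In that range, one estimator is rate optimal for all tail bounds and all $\beta$ below a prescribed value.

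**Keywords.** Mixed Poisson process. Minimax lower bound. Heavy tails. Adaptive estimation.

**AMS Classification.** 62G07 - 62C20.

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be i.i.d. nonnegative random variables with unknown density $f$. Given these variables, let $X_1,\dots,X_n$ be independent Poisson processes with intensities $C_1,\dots,C_n$. The data are the counts $X_1(T),\dots,X_n(T)$. If the $C_j$ were observed and $f$ had Nikol'skii regularity $\beta$, the optimal $\mathbb L^2$-risk would have order $n^{-2\beta/(2\beta+1)}$. We call this the *direct rate*. Comte and Genon-Catalot (2013, Proposition 4.1 and Corollary 4.1) showed that a kernel estimator applied to the ratios $X_j(T)/T$ has this rate when $\mathbb E C_1^2<\infty$ and
$$T^2\ge n^{(2\beta+5)/(2\beta+1)},\qquad\text{that is,}\qquad T\ge n^{\frac2{2\beta+1}+\frac12}.\tag{1}$$
We determine how far (1) can be weakened.

Most earlier lower bounds concern fixed $T$. Zhang (1995) and Loh and Zhang (1996) treat pointwise and weighted losses. Hengartner (1997) and Roueff and Rydén (2005) obtain the rate $(\log n/\log\log n)^{-2\beta}$ on a bounded interval. Comte and Genon-Catalot (2015) give a fixed-$T$ lower bound for their Laguerre approach.

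The closest work is Fathallah (2026). For $C^2$ densities on a known compact interval, it establishes the rate $n^{-4/5}+(T\log(e+nT^{-5/2}))^{-2}$ when $T$ is large compared with the logarithm. Lee and Kennedy (2026) solve a pointwise analogue for binomial mixtures, where a similar logarithmic gain had been found by Vinayak et al. (2019). In these three papers the latent variable is bounded. Shen and Wu (2022) allow polynomial tails, but their targets are the law of the counts and the empirical Bayes rule.

In Section 2, we give the minimax rates for unbounded intensities (Theorems 2.1 and 2.2). The tail does not affect the direct rate, but it changes the power of $T$, for the following reason. A bump of width $h$ and regularity $\beta$ has mass $h^{\beta+1/2}$, which equals $n^{-1/2}$ at the optimal bandwidth. It can therefore sit at the upper $n^{-1/2}$-quantile $x$, where the error of $X_j(T)/T$ has size $\sqrt{x/T}$. Under a moment condition, the $\sqrt n$ largest intensities thus dictate the observation time.

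The lower bounds use moment matching, as in Wu and Yang (2016) and Fathallah (2026). The additional difficulty is that little mass is available in the tail. We need perturbations with about $\log n$ vanishing moments whose $\mathbb L^1$ and $\mathbb L^2$ norms are still those of a single bump.

In Section 3, we show that the Laguerre estimator of Comte and Genon-Catalot is rate optimal under moment conditions when $T$ is small (Proposition 3.1).

Section 4 deals with large $T$. Under a *first* moment bound, (1) turns out to be the exact condition for the kernel estimator (Proposition 4.1). We then construct an adaptive estimator which matches the lower bounds (Theorems 4.1 and 4.2). Section 5 contains remarks, Section 6 the proofs, and Section 7 some standard tools.

## 2. MINIMAX RATES

**2.1. Preliminaries.** Densities are extended by $0$ to $(-\infty,0)$. We write $\|\cdot\|$ for the norm of $\mathbb L^2(\mathbb R)$ and $g^*(t)=\int e^{itx}g(x)\,dx$. For a kernel $K$, we set $K_w=K(\cdot/w)/w$. For $\beta>0$ and $r=\lceil\beta\rceil-1$, let
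$$|g|_\beta=\sup_{y\neq0}|y|^{r-\beta}\,\|g^{(r)}(\cdot+y)-g^{(r)}\|,\qquad \mathcal N(\beta,\Sigma)=\{g\in\mathbb L^2(\mathbb R):|g|_\beta\le\Sigma\}.$$
We assume throughout:

**(H)** $\mathcal N(\beta,\Sigma/2)$ contains a probability density $f_0$ supported in $[0,1]$.

This holds once $\Sigma$ exceeds a constant depending on $\beta$. We use the notation
$$b=\beta+\tfrac12,\qquad h_n=n^{-1/(2\beta+1)},\qquad\lambda_n=\log(en),$$
so that $h_n^b=n^{-1/2}$. The minimax risk over a class $\mathcal F$ is
$$R_{n,T}(\mathcal F)=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbb E_f\|\tilde f-f\|^2,$$
where $\tilde f$ ranges over all estimators based on the counts. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ never depend on $n$ or $T$.

**2.2. Moment conditions.** For $q>0$ and $M\ge2$, let $\mathcal M(q,M)$ be the set of densities on $[0,\infty)$ which belong to $\mathcal N(\beta,\Sigma)$ and satisfy $\mathbb E_fC_1^q\le M$. Put
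$$\nu=2+\frac bq,\qquad\gamma=\frac{2\beta}{\nu}=\frac{4q\beta}{2\beta+4q+1}.$$

**Theorem 2.1.** *Assume (H), $q>0$ and $M\ge2$. For all $n\ge2$ and $T\ge1$,*
$$R_{n,T}(\mathcal M(q,M))\asymp n^{-2\beta/(2\beta+1)}+(T\log n)^{-\gamma},$$
*with constants depending only on $\beta,\Sigma,q,M$.*

Comparing the two terms, we see that along a sequence $T=T(n)\ge1$ the direct rate is attainable if and only if
$$T\gtrsim \frac{n^{\frac2{2\beta+1}+\frac1{2q}}}{\log n}.\tag{2}$$
For $q=2$, the time in (1) is thus too long by a factor $n^{1/4}\log n$, whatever $\beta$. For $q=1$ it is too long by a factor $\log n$. For $q<1$ it is too short for every estimator.

For example, take $\beta=q=2$. Condition (1) asks for $T\ge n^{9/10}$, and the exact requirement is $T\gtrsim n^{13/20}/\log n$. The time $n^{2/5}$, which suffices on a compact interval, is not enough.

**2.3. Arbitrary tails.** Let $Q:(0,1]\to[1,\infty)$ be any nonincreasing function. Let $\mathcal F(Q)$ be the set of densities on $[0,\infty)$ which belong to $\mathcal N(\beta,\Sigma)$ and satisfy
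$$\mathbb P_f(C_1>Q(u))\le u\quad\text{for all }u\in(0,1].$$
For $h\in[h_n,1]$, define
$$\mathcal T_n(h)=\frac1{h^2}\,\sup_{h^b\le u\le1}\frac{Q(u)}{\log(enh^{2b}/u)}.\tag{3}$$
The function $h\mapsto h^2\mathcal T_n(h)$ is nonincreasing. Let $h_{n,T}$ be the infimum of the $h\in[h_n,1]$ such that $\mathcal T_n(h)\le T$, with $h_{n,T}=1$ if there is none. The next result identifies $\mathcal T_n(h)$ as the time needed to reach a resolution of order $h$.

**Theorem 2.2.** *Assume (H). For all $Q$ as above, $n\ge2$ and $T\ge\log(en)$,*
$$R_{n,T}(\mathcal F(Q))\asymp h_{n,T}^{2\beta}.$$
*The constants depend only on $\beta$ and $\Sigma$. In particular, they do not depend on $Q$.*

**Corollary 2.1.** *Assume (H) and $\sup_uQ(u/2)/Q(u)<\infty$. Along a sequence $T=T(n)\ge\log(en)$, the direct rate is attainable on $\mathcal F(Q)$ if and only if*
$$T\gtrsim\mathcal T_n(h_n)=n^{2/(2\beta+1)}\sup_{n^{-1/2}\le u\le1}\frac{Q(u)}{\log(e/u)}.$$

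For the usual types of mixing distribution, this gives the following.

| Tail | $Q(u)$ | Order of $\mathcal T_n(h_n)/n^{2/(2\beta+1)}$ |
|---|---|---|
| Bounded or Gamma | $O(\log(e/u))$ | $1$ |
| Weibull, shape $\theta<1$ | $(\log(e/u))^{1/\theta}$ | $(\log n)^{1/\theta-1}$ |
| Lognormal | $\exp(\sigma\sqrt{2\log(1/u)})$ | $e^{\sigma\sqrt{\log n}}/\log n$ |
| Pareto | $u^{-1/q}$ | $n^{1/(2q)}/\log n$ |

## 3. ESTIMATION FOR SMALL $T$

Let $\pi_\ell(x)=e^{-Tx}(Tx)^\ell/\ell!$ and $\alpha_\ell(g)=\int_0^\infty\pi_\ell\, g$, so that $\mathbb P_f(X_1(T)=\ell)=\alpha_\ell(f)$. With $L_k$ the Laguerre polynomials, the functions
$$\varphi_k(x)=\sqrt{2T}\,L_k(2Tx)e^{-Tx}=\sqrt{2T}\sum_{\ell=0}^k\binom k\ell(-2)^\ell\pi_\ell(x)\tag{4}$$
form an orthonormal basis of $\mathbb L^2(0,\infty)$. Replacing $\pi_\ell(x)$ in (4) by the proportion of counts equal to $\ell$ gives an unbiased estimator $\hat\theta_k$ of $\langle f,\varphi_k\rangle$. We consider the resulting estimator of Comte and Genon-Catalot (2013, Sections 2 and 3), with the dimension they suggest:
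$$\hat f_{\rm Lag}=\sum_{k=0}^{\ell_n}\hat\theta_k\varphi_k,\qquad\ell_n=\Big\lfloor\frac{\log n}{8\log2}\Big\rfloor.$$

**Proposition 3.1.** *If $n\ge2$ and $1\le T\le\lambda_n^{1/(\nu-1)}$, then*
$$\sup_{f\in\mathcal M(q,M)}\mathbb E_f\|\hat f_{\rm Lag}-f\|^2\lesssim(T\log n)^{-\gamma}.$$

For fixed $T\ge1$, this estimator is therefore rate optimal for all $\beta$ and $q$ simultaneously.

## 4. ESTIMATION FOR LARGE $T$

**4.1. The kernel estimator.** For $K\in\mathbb L^1\cap\mathbb L^2$ with $\int K=1$ and a deterministic bandwidth $h$, let
$$\hat f_h=\frac1n\sum_{j=1}^nK_h\big(\cdot-X_j(T)/T\big).$$

**Proposition 4.1.** *(i) If $f\in\mathbb L^2$, $K''\in\mathbb L^2$ and $\mathbb EC_1<\infty$, then*
$$\mathbb E\|\hat f_h-f\|^2\le2\|f-K_h*f\|^2+\frac{\|K\|^2}{nh}+\frac{(\mathbb EC_1)^2\|K''\|^2}{2T^2h^5}.$$
*(ii) Assume (H) and $M\ge2$. There is $T_0=T_0(K)$ such that, for all $n$ and all $T\ge T_0$,*
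$$\inf_{h>0}\ \sup_{f\in\mathcal M(q,M)}\mathbb E_f\|\hat f_h-f\|^2\gtrsim T^{-\gamma}.$$

Take $q=1$, so that $\gamma=4\beta/(2\beta+5)$. By (i), with a smooth kernel of sufficient order and $h=h_n$, condition (1) gives the direct rate. By (ii), and by Theorem 2.1 for $1\le T<T_0$, it is also necessary for this estimator, up to a constant. For every $q$, the estimator misses the factor $\log n$ in (2).

**4.2. A screened Fourier estimator and block selection.** The statistic $(1+it/T)^{X_j(T)}$ is unbiased for $f^*(t)$. It underlies the Fourier methods of Zhang (1995) and Fathallah (2026). Its second moment is $\mathbb E e^{t^2C_1/T}$, which is infinite for heavy tails.

We use one half of each count to decide whether to keep the other half. This use of Poisson splitting is borrowed from functional estimation (Jiao et al. (2015), Wu and Yang (2016)). Let $\tau=T/2$. Draw $Y_j$ from the binomial law with parameters $X_j(T)$ and $1/2$, and put $Z_j=X_j(T)-Y_j$. Given $C_j$, the variables $Y_j$ and $Z_j$ are independent and Poisson with mean $\tau C_j$. By Jensen's inequality, averaging the final estimator over this randomization cannot increase its risk.

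Fix $\varepsilon\in(0,1)$. Let $\Omega$ be the set of $\omega\in\{1,2,4,\dots\}$ with $\omega\le\min(n,T/6)$. Let $\bar\omega=\max\Omega$, with $\bar\omega=0$ if $\Omega$ is empty. The frequency blocks are $I_1=[-1,1]$ and $I_\omega=\{\omega/2<|t|\le\omega\}$ for $\omega\ge2$. We write $\|v\|_\omega^2=(2\pi)^{-1}\int_{I_\omega}|v|^2$. For $t\in I_\omega$, set
$$U_{j,\omega}(t)=\mathbf 1_{\{Y_j\le k_\omega\}}\Big(1+\frac{it}\tau\Big)^{Z_j},\qquad k_\omega=\frac{\varepsilon\lambda_nT^2}{64\,\omega^2},\qquad\bar U_\omega=\frac1n\sum_{j=1}^nU_{j,\omega}.$$
The bias and variance are controlled by
$$p_\omega=\mathbb P(Y_1>k_\omega),\qquad V_\omega=\mathbb E|U_{1,\omega}(\omega)|^2.$$
With $\hat p_\omega$ and $\hat V_\omega$ the corresponding sample means, let
$$\mathrm{pen}(\omega)=64\,\omega\Big(\hat p_\omega^2+\frac{1+\hat V_\omega}n\Big).$$
We define $\hat f$ by block thresholding, in the spirit of Hall, Kerkyacharian and Picard (1998):
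$$\hat f^*=\sum_{\omega\in\Omega}\bar U_\omega\,\mathbf 1_{I_\omega}\,\mathbf 1_{\{\|\bar U_\omega\|_\omega^2>\mathrm{pen}(\omega)\}}.$$

**Theorem 4.1.** *There is a numerical constant $c$ such that, for all $n\ge2$, $T>0$ and every density $f\in\mathbb L^2(0,\infty)$,*
$$\mathbb E\|\hat f-f\|^2\le c\sum_{\omega\in\Omega}\min\Big\{\|f^*\|_\omega^2,\ \omega\Big(p_\omega^2+\frac{1+V_\omega}n\Big)\Big\}+\frac1{2\pi}\int_{|t|>\bar\omega}|f^*|^2+c\,(1+\|f\|^2)\frac{\lambda_n}{n^{1-\varepsilon}}.$$

No moment is assumed here, whereas the bandwidth selection theorem of Comte and Genon-Catalot (2013) requires $\mathbb EC_1^8<\infty$.

**Theorem 4.2.** *Suppose that $(2\beta+1)\varepsilon<1$ and $n\ge2$.*

*(i) For every $Q$ and every $T\ge\lambda_n$,*
$$\sup_{f\in\mathcal F(Q)}\mathbb E_f\|\hat f-f\|^2\le c(\beta,\Sigma,\varepsilon)\,h_{n,T}^{2\beta}.$$

*(ii) For every $q>0$, $M\ge2$ and $T\ge\lambda_n^{1/(\nu-1)}$,*
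$$\sup_{f\in\mathcal M(q,M)}\mathbb E_f\|\hat f-f\|^2\lesssim h_n^{2\beta}+(T\log n)^{-\gamma}.$$

## 5. CONCLUDING REMARKS

Under moment conditions, the ranges of $T$ in Proposition 3.1 and Theorem 4.2(ii) are complementary, so the two estimators cover all $T\ge1$. When $T\ge\log(en)$, the estimator $\hat f$ needs no knowledge of the tail and only an upper bound on $\beta$. Three points remain open.

- For $T<\log(en)$, our choice between the two estimators depends on $\beta$ and $q$.
- Theorem 2.2 does not cover $T<\log(en)$. Some restriction is needed: for bounded support and fixed $T$, formula (3) would give $(\log n)^{-\beta}$, which is slower than the rate of Hengartner (1997).
- We have determined orders of magnitude, but not exact constants.

## 6. PROOFS

Fix a $C^\infty$ probability density $B$ which is positive on $(0,1)$ and zero elsewhere. Then $\|B_w\|^2\ge1/w$ and $|B_w|_\beta=w^{-b}|B|_\beta$. The letter $\rho$ denotes a sufficiently small positive constant, independent of $n$, $T$ and $Q$.

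### 6.1. Construction of the perturbations

The first lemma constructs a high-pass filter from a Bernstein polynomial, a device known in filter design (Herrmann (1971), Caglar and Akansu (1993)). The property we need is that the decay in (iii) is uniform in $L$.

**Lemma 6.1.** *For every integer $L\ge1$ there are real numbers $(a_k)_{|k|\le4L}$ such that:*

*(i) $\sum_ka_kP(k)=0$ for every polynomial $P$ of degree at most $2L$;*

*(ii) $a_0=1/2$, and $a_k=0$ for even $k\ne0$;*

*(iii) for every $s\ge0$, $\sum_k|a_k|(1+|k|)^s\le A_s$, where $A_s$ does not depend on $L$.*

*Proof.* Fix $\eta\in C^\infty[0,1]$ with $\eta=0$ on $[0,1/4]$ and $\eta(y)+\eta(1-y)=1$. With $N=4L$, let
$$P_L(y)=\sum_{j=0}^N\eta(j/N)\binom Njy^j(1-y)^{N-j},\qquad G(\theta)=P_L\big(\sin^2(\theta/2)\big)=\sum_{|k|\le N}a_ke^{ik\theta}.$$
The $a_k$ are real because $G$ is real and even. Since $y^{L+1}$ divides $P_L$, the derivatives of $G$ of orders $0,\dots,2L$ vanish at $0$. This is (i). Next, $P_L(y)+P_L(1-y)=1$ gives $G(\theta)+G(\theta+\pi)=1$, which is (ii).

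For an integer $s\le N$ and $y\in[0,1]$, the derivative $P_L^{(s)}(y)$ equals $N(N-1)\cdots(N-s+1)$ times a convex combination of $s$-th differences of $\eta$ with step $1/N$. Hence $|P_L^{(s)}|\le\|\eta^{(s)}\|_\infty$ on $[0,1]$, and this is trivial for $s>N$. Each derivative of $G$ is therefore bounded uniformly in $L$. Integration by parts in the formula for $a_k$ gives (iii). $\square$

We place this filter on a quadratic grid, which follows the growth of the Poisson noise. Let $\varepsilon_0=e^{-4}/324$.

**Lemma 6.2.** *Let $j,L\ge1$ be integers, $0<\delta\le\varepsilon_0/(TL)$ and $0<w\le\delta j$. Put $z=\delta(j+5L)^2$ and*
$$g=\sum_ka_kB_w\big(\cdot-\delta(j+k)^2\big),\qquad\bar g=\sum_k|a_k|B_w\big(\cdot-\delta(j+k)^2\big).$$
*Both functions are supported in $[\delta(j-4L)_+^2,z]$. Moreover $|g|\le\bar g$, $\int\bar g\le A_0$, $\int g=0$, and*
$$\|g\|^2\ge\frac1{4w},\qquad\sum_{\ell\ge0}\frac{\alpha_\ell(g)^2}{\pi_\ell(z)}\le A_0^2e^{-3L}.\tag{5}$$

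*Proof.* The support property follows from $(j+4L)^2+j\le(j+5L)^2$, and the bounds involving $\bar g$ are immediate. If $k\ne0$ and $a_k\ne0$, then $k$ is odd, so $|(j+k)^2-j^2|\ge2j-1\ge j$. The bump with $k=0$ thus overlaps no other, which gives the first inequality in (5).

If $P$ has degree at most $L$, then $\int P(x)B_w(x-\delta(j+k)^2)\,dx$ is a polynomial in $k$ of degree at most $2L$. Hence $\int Pg=0$.

On the support of $g$ we have $0\le\sqrt z-\sqrt x\le9L\sqrt\delta$, so that
$$T(x-z)^2/z\le324\,T\delta L^2\le e^{-4}L.$$
Finally, $\sum_\ell\pi_\ell(x)\pi_\ell(x')/\pi_\ell(z)=\exp\{T(x-z)(x'-z)/z\}$. Integrating against $g(x)g(x')$ and expanding the exponential gives
$$\sum_\ell\frac{\alpha_\ell(g)^2}{\pi_\ell(z)}=\sum_{s>L}\frac{(T/z)^s}{s!}\Big(\int(x-z)^sg(x)\,dx\Big)^2\le A_0^2\sum_{s>L}\frac{(e^{-4}L)^s}{s!}\le A_0^2e^{-3L}.\qquad\square$$

The last lemma is the classical bound for direct observations.

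**Lemma 6.3.** *The minimax risks over $\mathcal M(q,M)$ and $\mathcal F(Q)$ are at least $c(\beta,\Sigma)h_n^{2\beta}$.*

*Proof.* Let $J=\lceil1/h_n\rceil$ and $w=1/(2J)$. The functions $\psi_i(x)=w^\beta B'((x-1/4)/w-i+1)$, $1\le i\le J$, have integral zero and nonoverlapping supports in $[1/4,3/4]$. For $\sigma\in\{-1,1\}^J$, put
$$f_\sigma=(1-\rho)f_0+\rho B+\rho^2\sum_i\sigma_i\psi_i.$$
For small $\rho$ we have $f_\sigma\ge\rho B/2$, and $|f_\sigma|_\beta\le\Sigma$ by (12) below. These densities are supported in $[0,1]$, so they belong to both classes.

Changing one sign gives a $\chi^2$-divergence $\lesssim\rho^3w^{2\beta+1}\le\rho^3/n$ between the laws of $C_1$, hence also between the laws of $X_1(T)$. Lemma 7.1 yields a lower bound of order $Jw^{2\beta+1}\asymp h_n^{2\beta}$. $\square$

### 6.2. Proof of Theorem 2.1

The upper bound follows from Proposition 3.1 and Theorem 4.2(ii), with $\varepsilon=1/(4\beta+2)$. By Lemma 6.3, it remains to prove a lower bound of order $(T\lambda_n)^{-\gamma}$.

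Apply Lemma 6.2 with
$$L=\lceil\lambda_n\rceil,\qquad\delta=\frac{\varepsilon_0}{TL}<1,\qquad j=\lfloor\delta^{-(b+q)/(b+2q)}\rfloor,\qquad w=\delta j.$$
Then $\delta^{1/\nu}/2\le w\le\delta^{1/\nu}\le1$ and $w^b(\delta j^2)^q\le1$. For $\rho A_0\le1$, the functions
$$f_\pm=\Big(1-\rho w^b\int\bar g\Big)f_0+\rho w^b(\bar g\pm g)$$
are densities on $[0,\infty)$. They satisfy $|f_\pm|_\beta\le\Sigma/2+2\rho A_0|B|_\beta$. Since $\delta(j+k)^2+w\le2\delta j^2(1+|k|)^2$, they also satisfy
$$\int x^qf_\pm(x)\,dx\le1+2\rho w^b(2\delta j^2)^qA_{2q}\le1+2^{q+1}\rho A_{2q}.$$
Thus $f_\pm\in\mathcal M(q,M)$ for small $\rho$.

By (5) and the Cauchy–Schwarz inequality, the total variation distance between the two laws of one count is
$$\rho w^b\sum_\ell|\alpha_\ell(g)|\le\rho A_0e^{-3L/2}\le\frac1{en}.$$
For $n$ counts it is at most $1/e$. Lemma 7.1 with $J=1$ gives
$$R_{n,T}(\mathcal M(q,M))\ge\rho^2w^{2b}\|g\|^2/8\gtrsim w^{2\beta}\asymp(T\lambda_n)^{-\gamma}.\qquad\square$$

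### 6.3. Proof of Theorem 2.2

The upper bound is Theorem 4.2(i) with $\varepsilon=1/(4\beta+2)$. If $h_{n,T}\le2h_n$, the lower bound is Lemma 6.3. Otherwise put $h=h_{n,T}/2$. Then $\mathcal T_n(h)>T$, so there is $u\in[h^b,1]$ with
$$Q(u)\ge Th^2\Lambda,\qquad\Lambda:=\log(enh^{2b}/u)\in[1,\lambda_n].$$

*Step 1: the grid.* Set
$$L=\lceil\Lambda\rceil,\quad y=\frac{Q(u)}5,\quad J_0=\Big\lceil\sqrt{\frac{yT}{\varepsilon_0L}}\Big\rceil,\quad S=10LJ_0,\quad\delta=\frac y{S^2},\quad d=\delta S.$$
Then $\delta TL\le\varepsilon_0$. Since $y\ge1/5$ and $L\le2\lambda_n\le2T$, the square root defining $J_0$ is at least $1$. Using also $y\ge Th^2L/10$, we get
$$d=\frac y{10LJ_0}\ge\frac1{20}\sqrt{\frac{\varepsilon_0y}{TL}}\gtrsim h.$$
Now put
$$w=\min(h,d)\asymp h,\qquad J=\min\big(J_0,\lfloor u^2w^{-2b}\rfloor\big)\ge1,\qquad\mu=\frac{w^b}{\sqrt J},\qquad W=10JLd\le y.$$

For $1\le i\le J$, let $g_i,\bar g_i,z_i$ be given by Lemma 6.2 with $j=S+(10i-5)L$. The lemma applies because $w\le\delta S\le\delta j$. The supports for different $i$ do not overlap. These supports and the points $z_i$ lie in
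$$[\delta S^2,\delta(S+10JL)^2]\subset[y,y+3W].$$
Let $D=B_{5W}(\cdot-y+W)$. This density is supported in $[y-W,y+4W]\subset[0,Q(u)]$.

*Step 2: the hypotheses.* For $\sigma\in\{-1,1\}^J$, let
$$f_\sigma=(1-m_0)f_0+\rho uD+\rho\mu\sum_{i=1}^J(\bar g_i+\sigma_ig_i),\qquad m_0=\rho u+\rho\mu J\sum_k|a_k|.$$
Since $\mu J=\sqrt Jw^b\le u$, we have $m_0\le u$ for small $\rho$. So $f_\sigma$ is a density supported in $[0,Q(u)]$, with mass at most $u$ on $(1,\infty)$. The probability $\mathbb P(C_1>Q(v))$ is then zero for $v\le u$, and at most $u$ for $v>u$. The tail condition holds.

We turn to the regularity. Because the supports do not overlap, the $s$-th derivative of $\mu\sum_i(\bar g_i+\sigma_ig_i)$ has norm at most
$$2A_0\mu\sqrt J\,w^{-s-1/2}\|B^{(s)}\|=2A_0w^{\beta-s}\|B^{(s)}\|.$$
By (12), the seminorm of this function is $\lesssim1$. Also $u|D|_\beta\lesssim uW^{-b}$. If $J=J_0$, then $W=y\ge1/5$. If $J<J_0$, then $u\le\sqrt{2J}\,w^b$ and $W\ge Jw$, so $uW^{-b}\le\sqrt2$. In both cases $u|D|_\beta\lesssim1$. Hence $f_\sigma\in\mathcal F(Q)$ for a small $\rho$ depending only on $\beta$ and $\Sigma$.

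*Step 3: the divergences.* We bound $\alpha_\ell(D)$ from below by a one-sided comparison, as in the proof of Lemma 2.1 of Fathallah (2026). Let $\xi=\sqrt L\,d$. Then $\xi\le W/10\le z_i/2$, and $D\gtrsim1/W$ on $[z_i-\xi,z_i+\xi]$. Moreover $T\xi^2/z_i\le TL\delta\le1$.

Write $x=z_i(1+v)$. Take $x\in[z_i,z_i+\xi]$ if $\ell\ge Tz_i$, and $x\in[z_i-\xi,z_i]$ otherwise. In both cases,
$$\log\frac{\pi_\ell(x)}{\pi_\ell(z_i)}=\ell\log(1+v)-Tz_iv\ge Tz_i\big(\log(1+v)-v\big)\ge-Tz_iv^2\ge-1.$$
Integration over the chosen interval gives, for all $\ell$, $i$ and $\sigma$,
$$\alpha_\ell(f_\sigma)\ge\rho u\,\alpha_\ell(D)\gtrsim\frac{\rho u\xi}W\pi_\ell(z_i)=\frac{\rho u}{10J\sqrt L}\pi_\ell(z_i).$$
If $\sigma$ and $\sigma'$ differ only at $i$, then (5) yields
$$\sum_\ell\frac{(\alpha_\ell(f_{\sigma'})-\alpha_\ell(f_\sigma))^2}{\alpha_\ell(f_\sigma)}\lesssim\frac{\rho\mu^2J\sqrt L\,e^{-3L}}u\le\frac{\rho h^{2b}}ue^{-\Lambda}=\frac\rho{en}.$$
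For small $\rho$, Lemma 7.1 applies. It gives $R_{n,T}(\mathcal F(Q))\gtrsim J\mu^2/w=w^{2\beta}\asymp h_{n,T}^{2\beta}$. $\square$

### 6.4. Proof of Corollary 2.1

If $T\ge c\,\mathcal T_n(h_n)$ with $c\le1$, the monotonicity of $h^2\mathcal T_n(h)$ gives $h_{n,T}\le h_n/\sqrt c$. Theorem 2.2 then gives the direct rate.

Conversely, if the direct rate is attainable, there is $A\ge1$ such that $h_{n,T}<Ah_n\le1$ for large $n$. Hence $T\ge\mathcal T_n(Ah_n)$. For $u\in[n^{-1/2},1]$, the point $u'=\min(1,A^bu)$ lies in $[(Ah_n)^b,1]$. The assumption on $Q$ gives $Q(u')\gtrsim Q(u)$, and we also have $\log(eA^{2b}/u')\lesssim\log(e/u)$. Therefore $\mathcal T_n(Ah_n)\gtrsim\mathcal T_n(h_n)$. $\square$

### 6.5. Proof of Proposition 3.1

Let $h=(T\lambda_n)^{-1/\nu}\le1$. The assumption on $T$ means that $1\le T\le1/h$, and it implies $T\le\lambda_n$.

*Variance.* By (4), $\hat\theta_k$ is a mean of i.i.d. variables bounded by $\sqrt{2T}\,3^k$. The integrated variance is thus
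$$\lesssim T9^{\ell_n}/n\le\lambda_n/\sqrt n\lesssim\lambda_n^{-2\gamma}\le h^{2\beta}.$$

*Decomposition of $f$.* Multiplying $B$ by a suitable polynomial gives a smooth kernel $K$, supported in $[0,1]$, with integral $1$ and vanishing moments of orders $1,\dots,r$. For every integer $s\ge0$, the moments of orders $0,\dots,r$ of $(K-K_2)^{(s)}$ vanish. This function is therefore a difference of two kernels to which (13) applies. Hence
$$\|K_w*f-f\|\lesssim w^\beta,\qquad\|((K_w-K_{2w})*f)^{(s)}\|\lesssim w^{\beta-s}.$$
Let $v_w=K_w*(f\mathbf 1_{[0,w^{-b/q}]})$. By Markov's inequality, the discarded mass is at most $Mw^b$. Young's inequality gives
$$\|(K_w*f-v_w)^{(s)}\|\le Mw^b\|(K_w)^{(s)}\|\lesssim w^{\beta-s}.$$

Let $w_j=2^jh$ for $0\le j\le j_1$, where $w_{j_1}\in[1,2)$. Put $u_j=v_{w_j}-v_{w_{j+1}}$ for $j<j_1$, and $u_{j_1}=v_{w_{j_1}}$. Then $\|f-\sum_ju_j\|\lesssim h^\beta$. Each $u_j$ is smooth on $\mathbb R$ and supported in an interval $[0,x_j]$, with
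$$w_j\le x_j\lesssim w_j^{-b/q},\qquad\|u_j^{(s)}\|\lesssim w_j^{\beta-s}\quad\text{for each }s\ge0.\tag{6}$$

*Bias.* By the Laguerre differential equation, the operator $\mathcal Lu=-T^{-1}(xu')'+Txu$ satisfies $\mathcal L\varphi_k=(2k+1)\varphi_k$. Up to constants depending on $s$, multiplication by $x$ multiplies the family of derivative bounds in (6) by $x_j$, and differentiation multiplies it by $1/w_j$. Each application of $\mathcal L$ therefore multiplies it by
$$x_j\Big(\frac1{Tw_j^2}+T\Big)\le\frac{2x_j}{Th^2}\lesssim2^{-jb/q}\frac{h^{-\nu}}T=2^{-jb/q}\lambda_n.$$
Take $N=\lceil q\rceil$. Integration by parts, which produces no boundary terms, gives
$$\Big(\sum_{k>\ell_n}\langle u_j,\varphi_k\rangle^2\Big)^{1/2}\le\frac{\|\mathcal L^Nu_j\|}{(2\ell_n+3)^N}\lesssim2^{-jb}w_j^\beta=2^{-j/2}h^\beta.$$
Summing over $j$, we find that the distance from $f$ to the span of $\varphi_0,\dots,\varphi_{\ell_n}$ is $\lesssim h^\beta$. $\square$

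### 6.6. Proof of Proposition 4.1

Let $\Psi(t)=T(e^{it/T}-1)$. The Fourier transform of $\mathbb E_f\hat f_h$ is $K^*(ht)\int f(x)e^{x\Psi(t)}dx$.

(i) Since $\mathrm{Re}\,\Psi\le0$, we have $|e^{x\Psi(t)}-e^{ixt}|\le x|\Psi(t)-it|\le xt^2/(2T)$ for $x\ge0$. By Plancherel's identity,
$$\|\mathbb E\hat f_h-K_h*f\|^2\le\frac{(\mathbb EC_1)^2\|K''\|^2}{4T^2h^5}.$$
The integrated variance is at most $\|K\|^2/(nh)$, and (i) follows.

(ii) Choose $T_0\ge1$ with $2\|K\|_1e^{-T_0/(2\pi^2)}\le1/8$. For $T\ge T_0$, let $w=(T_0T)^{-1/\nu}$, so that $1\le1/w\le T$. Put $x_+=w^{-b/q}$, $x_-=x_++w$ and
$$f_\pm=(1-\rho w^b)f_0+\rho w^bB_w(\cdot-x_\pm).$$
These densities have seminorm at most $\Sigma/2+\rho|B|_\beta$ and $q$-th moment at most $1+3^q\rho$. They belong to $\mathcal M(q,M)$ for small $\rho$.

For $t\in[1/(2w),1/w]$,
$$|(f_+-f_-)^*(t)|=\rho w^b|B^*(wt)|\,|1-e^{iwt}|\ge2\rho w^b\cos(1)\sin(1/4)\ge\rho w^b/4.$$
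On the same interval, $-x_+\mathrm{Re}\,\Psi(t)\ge2x_+t^2/(\pi^2T)\ge T_0/(2\pi^2)$. So the Fourier transform of $\mathbb E_{f_+}\hat f_h-\mathbb E_{f_-}\hat f_h$ has modulus at most $\rho w^b/8$ there, whatever $h$. The difference of the two biases thus has squared norm $\gtrsim w^{2b-1}\asymp T^{-\gamma}$. At least one of the two risks is then $\gtrsim T^{-\gamma}$. $\square$

### 6.7. Proof of Theorem 4.1

Fix $\omega\in\Omega$ and drop it from the subscripts of $U_j,\bar U,k,p,V$.

*Step 1: moments.* Let $\chi(x)=\mathbb P(Y_1\le k\mid C_1=x)$. Conditional independence and the Poisson generating function give
$$\mathbb EU_1(t)=(f\chi)^*(t),\qquad\Gamma(t,s):=\mathbb E\big[U_1(t)\overline{U_1(s)}\big]=\int f(x)\chi(x)e^{i(t-s)x+tsx/\tau}dx.\tag{7}$$
In particular, $\phi:=\mathbb EU_1$ satisfies $|\phi|\le1$ and $|\phi-f^*|\le p$.

We claim that
$$\chi(x)e^{2\omega^2x/\tau}\le(en)^{\varepsilon/2}\quad\text{for all }x\ge0.\tag{8}$$
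For $x\le4k/\tau$, this follows from $8k\omega^2/\tau^2=\varepsilon\lambda_n/2$. For $x>4k/\tau$, Markov's inequality applied to $2^{-Y_1}$ gives $\chi(x)\le2^ke^{-\tau x/2}$. Since $\omega\le\tau/3$, the left side of (8) is then at most $2^ke^{-\tau x/4}\le1$.

Let $v_m(x)=f(x)\chi(x)(\omega^2x/\tau)^m/m!$ for integers $m\ge0$. By (7) and (8),
$$\Gamma(t,s)=\sum_{m\ge0}(ts/\omega^2)^mv_m^*(t-s),\qquad\|v_m\|\le2^{-m}(en)^{\varepsilon/2}\|f\|.$$
The $m$-th term has norm at most $\sqrt{4\pi\omega}\,\|v_m\|$ in $\mathbb L^2(I_\omega\times I_\omega)$. The inner products below are real, because $U_j(-t)=\overline{U_j(t)}$. Minkowski's inequality yields
$$\mathbb E\langle U_1,U_2\rangle_\omega^2=\frac1{4\pi^2}\iint_{I_\omega^2}|\Gamma|^2\le2\omega(en)^\varepsilon\|f\|^2.\tag{9}$$

*Step 2: the selection rule.* Write $E=\|\bar U-f^*\|_\omega^2$, $F=\|f^*\|_\omega^2$ and $P=\mathrm{pen}(\omega)$. If the block is kept, the loss on it is $E$, and $\sqrt F\ge\sqrt P-\sqrt E$. Otherwise the loss is $F$, and $\sqrt F\le\sqrt P+\sqrt E$.

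When $E\le P/4$, the loss is therefore at most $\frac94\min(F,P)$ in both cases. When $E>P/4$, it is at most $9E\le18(E-P/8)$. Hence
$$\|\hat f^*-f^*\|_\omega^2\le\tfrac94\min(F,P)+18(E-P/8)_+.\tag{10}$$
Moreover $\mathbb E\min(F,P)\le\min(F,\mathbb EP)$, and $\mathbb EP\le64\,\omega\,(p^2+(2+V)/n)$.

*Step 3: the remainder.* Let $\Delta=n^{-2}\sum_{i\ne j}\langle U_i-\phi,U_j-\phi\rangle_\omega$. Since $|U_j(t)|\le|U_j(\omega)|$ on $I_\omega$,
$$E\le2\|\bar U-\phi\|_\omega^2+2\omega p^2\le\frac{4\omega(1+\hat V)}n+2\Delta+2\omega p^2.$$
It follows that
$$(E-P/8)_+\le2(\Delta-\omega/n)_++2\omega\,(p^2-4\hat p^2-1/n)_+.$$

The terms of $\Delta$ indexed by distinct unordered pairs are uncorrelated. Also $\langle U_1-\phi,U_2-\phi\rangle_\omega$ is an orthogonal projection of $\langle U_1,U_2\rangle_\omega$ in $\mathbb L^2(\mathbb P)$. Thus $\mathbb E\Delta^2\le2n^{-2}\,\mathbb E\langle U_1,U_2\rangle_\omega^2$. Using (9) and $(x-a)_+\le x^2/(4a)$, we get
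$$\mathbb E(\Delta-\omega/n)_+\le(en)^\varepsilon\|f\|^2/n.$$

The variable $(p^2-4\hat p^2-1/n)_+$ is at most $1$, and it vanishes unless $p>n^{-1/2}$ and $\hat p<p/2$. By the binomial Chernoff bound $\mathbb P(\hat p<p/2)\le e^{-np/8}$, its mean is at most $e^{-\sqrt n/8}$.

We now sum (10) over $\Omega$, using $\mathrm{card}\,\Omega\le2\lambda_n$, $\sum_{\omega\in\Omega}\omega\le2n$ and $ne^{-\sqrt n/8}\lesssim1/n$. Plancherel's identity completes the proof. $\square$

### 6.8. Proof of Theorem 4.2

By Theorem 4.1 and (11), the risk of $\hat f$ is always $\lesssim1$ for densities in $\mathcal N(\beta,\Sigma)$. Let $A=128/\varepsilon$.

**Claim.** *If $h\in[h_n,1]$, $T\ge A\mathcal T_n(h)$ and $Th\ge A$, then the risk of $\hat f$ on $\mathcal F(Q)$ is at most $c(\beta,\Sigma,\varepsilon)h^{2\beta}$.*

Put $m=h^b\ge n^{-1/2}$. The assumption $T\ge A\mathcal T_n(h)$ reads
$$Q(u)\le\frac{Th^2}A\log(enm^2/u)\quad\text{for }m\le u\le1.$$
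Every $\omega\in\{1,2,4,\dots\}$ with $\omega\le1/h$ belongs to $\Omega$. For such $\omega$, we have $k_\omega\ge\varepsilon\lambda_nT^2h^2/64$. Hence $k_\omega\ge\lambda_n$ and $\tau Q(m)\le k_\omega/4$. Markov's inequality applied to $e^{Y_1}$, conditionally on $C_1$, gives
$$p_\omega\le\mathbb P(C_1>Q(m))+e^{(e-1)\tau Q(m)-k_\omega}\le m+e^{-k_\omega/2}\le2m.$$

By (7) and (8), $V_\omega\le\mathbb E\min(e^{\omega^2C_1/\tau},\sqrt{en})$. The quantile of order $1-u$ of $C_1$ is at most $Q(u)$, and $\omega^2Q(u)/\tau\le\frac12\log(enm^2/u)$ for $u\ge m$. Therefore
$$V_\omega\le m\sqrt{en}+\int_m^1\sqrt{enm^2/u}\,du\le3m\sqrt{en}\le5nm^2.$$

In Theorem 4.1, the blocks with $\omega\le1/h$ thus contribute $\lesssim m^2/h=h^{2\beta}$. All other frequencies satisfy $|t|>1/(2h)$, and they contribute $\lesssim h^{2\beta}$ by (11). The last term is $\lesssim h_n^{2\beta}$ because $\varepsilon<1/(2\beta+1)$. This proves the claim.

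(i) Put $h=2Ah_{n,T}$. If $h>1$, the bound $\lesssim1$ suffices. Otherwise there is $h'\le2h_{n,T}$ with $\mathcal T_n(h')\le T$, and monotonicity gives $\mathcal T_n(h)\le T/A^2$. Taking $u=1$ in (3) gives $\mathcal T_n(h)\ge1/(h^2\lambda_n)\ge1/(h^2T)$. Hence $Th\ge A$, and the claim applies.

(ii) By Markov's inequality, $\mathcal M(q,M)\subset\mathcal F(Q)$ for $Q(u)=(M/u)^{1/q}$. For $h\in[h_n,1]$ and $m=h^b\le u\le1$,
$$\lambda_n/2\le\log(enm)\le\big(1+\log(u/m)\big)\log(enm^2/u).$$
Since $x^{-1/q}(1+\log x)$ is bounded on $[1,\infty)$, we obtain
$$\mathcal T_n(h)\lesssim\frac{m^{-1/q}}{h^2\lambda_n}=\frac{h^{-\nu}}{\lambda_n}.$$
Take $h=A'\max\{h_n,(T\lambda_n)^{-1/\nu}\}$, where $A'\ge A$ is a large constant. We may again assume that $h\le1$. Then $T\ge A\mathcal T_n(h)$. The condition $T\ge\lambda_n^{1/(\nu-1)}$ gives $Th\ge A'$, so the claim applies. $\square$

## 7. APPENDIX

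**7.1. Nikol'skii classes.** For a density $f\in\mathcal N(\beta,\Sigma)$ and $\omega>0$,
$$\int_{|t|>\omega}|f^*|^2\le c_\beta\Sigma^2\omega^{-2\beta},\qquad\|f\|\le c(\beta,\Sigma).\tag{11}$$
Indeed, Plancherel's identity for $f^{(r)}(\cdot+1/\omega)-f^{(r)}$ bounds the integral over $\omega<|t|\le2\omega$, and one sums over dyadic ranges. The second bound follows from the first and $|f^*|\le1$.

For smooth $g$ and $w>0$,
$$|g|_\beta\le2w^{r-\beta}\|g^{(r)}\|+w^{r+1-\beta}\|g^{(r+1)}\|.\tag{12}$$
To see this, bound $\|g^{(r)}(\cdot+y)-g^{(r)}\|$ by $2\|g^{(r)}\|$ when $|y|\ge w$, and by $|y|\,\|g^{(r+1)}\|$ otherwise.

Finally, let $K$ be bounded and compactly supported, with integral $1$ and vanishing moments of orders $1,\dots,r$. For every density $f\in\mathcal N(\beta,\Sigma)$ and $w>0$ (Tsybakov (2009), Proposition 1.5),
$$\|K_w*f-f\|\le c(K,\beta)\,\Sigma\,w^\beta.\tag{13}$$

**7.2. Assouad's lemma.** We use the following standard form (see Tsybakov (2009), Chapter 2).

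**Lemma 7.1.** *Let $\psi_1,\dots,\psi_J$ be orthogonal in $\mathbb L^2$, and suppose that $f_\sigma=\bar f+\sum_i\sigma_i\psi_i\in\mathcal F$ for all $\sigma\in\{-1,1\}^J$. Assume that changing one sign moves the law of the $n$ counts by at most $3/4$ in total variation. Then*
$$R_{n,T}(\mathcal F)\ge\frac18\sum_i\|\psi_i\|^2.$$
*The assumption holds if the corresponding $\chi^2$-divergences for one count are at most $1/n$.*

*Proof.* Given an estimator $\tilde f$, let $\tilde\sigma_i$ be the sign of $\langle\tilde f-\bar f,\psi_i\rangle$. By Bessel's inequality, $\|\tilde f-f_\sigma\|^2\ge\sum_i\|\psi_i\|^2\mathbf 1_{\{\tilde\sigma_i\ne\sigma_i\}}$. Under the uniform prior on $\sigma$, each error has probability at least $(1-3/4)/2$. For the last assertion, the $\chi^2$-divergence for $n$ counts is at most $e-1$, so the total variation distance is at most $\sqrt{e-1}/2<3/4$. $\square$
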